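# Order-Optimal Approximation Bounds for Maximum Concurrent Multiflow in Plane MC-MR Wireless Networks with Many Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—The least interference-cost path algorithms approximate maximum multiflow and maximum concurrent multiflow in multi-channel multi-radio (MC-MR) wireless networks within constants that do not improve as radios are added. We determine how far these constants can be improved under the plane protocol interference model when the number of channels is part of the input. Suppose that every node has at least $\tau$ radios and at most $\alpha$ links can share a channel, and let $\delta=\sqrt{\min\{\alpha,\tau\}}/\tau$. For every fixed $\tau$ and every fixed $\alpha$ above an absolute constant, including $\alpha=\infty$, maximum concurrent multiflow is NP-hard to approximate within $1+\Omega(\delta)$. A randomized polynomial-time algorithm achieves $1+O(\delta)$ for both problems. The tight lower bound uses non-uniform radii. With uniform radii, both problems are NP-hard to approximate within $1+\Omega(\delta/\log^2(2\min\{\alpha,\tau\}))$.

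## I. INTRODUCTION

An MC-MR wireless network has a node set $V$, a link set $A$, and $\lambda$ channels, and each node $v$ has $\tau(v)$ radios. A set of links is *independent* if no two of them share a node or conflict. The largest size of such a set is the *independence number* of the network. A *slot* gives each channel an independent set so that each node $v$ is covered by at most $\tau(v)$ of these sets. A *link schedule* is a collection of slots with durations. A slot serves a link by its duration times the number of channels carrying the link.

Given unicast requests, **Maximum Multiflow (MMF)** asks for the largest total flow that a schedule of length one can serve. If the requests have positive demands, **Maximum Concurrent Multiflow (MCMF)** asks for the largest common multiple of the demands, called the *concurrency*, that can be so served.

In a *plane network*, each node has a position in the plane, a communication radius, and an interference radius $c$ times as large, for a fixed rational $c>1$. There are two modes.

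- **Unidirectional mode:** $(u,v)$ is a link if $v$ is within the communication radius of $u$. Two links conflict if the receiver of one is within the interference radius of the sender of the other.
- **Bidirectional mode:** $(u,v)$ is a link if each of $u,v$ is within the communication radius of the other. Two links conflict if an endpoint of one is within the interference radius of an endpoint of the other.

In plane networks both problems are NP-hard, and both have a polynomial-time approximation scheme (PTAS) for bounded $\lambda$ [15], [16]; see [5] for related results on channel scheduling. For arbitrary $\lambda$, Wan, Wang, Wang, Wan, and Ji [17] gave combinatorial algorithms with constant bounds, such as $8(1+\varepsilon)$ in the bidirectional mode with uniform radii. We know of no published inapproximability factor for these problems in plane networks.

This paper finds how the best ratio depends on the radios. For networks with at least $\tau$ radios per node and independence number at most $\alpha\le\infty$, put
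$$\delta=\frac{\sqrt{\min\{\alpha,\tau\}}}{\tau}.$$
The following hold in both modes, for fixed $\tau\ge1$ and fixed $\alpha$ above an absolute constant, with $\lambda$ part of the input and given in unary.

- MCMF is NP-hard to approximate within $1+\Omega(\delta)$.
- With uniform radii, MMF and MCMF are NP-hard to approximate within $1+\Omega(\delta/\log^2(2\min\{\alpha,\tau\}))$.
- Both problems have randomized polynomial-time $(1+O(\delta))$-approximations.

The lower bounds are the main contribution. The closest earlier technique is that of Charikar, Newman, and Nikolov [4], who amplify a constant hardness gap for discrepancy to a square-root gap with a Hadamard matrix. Their construction does not transfer directly to the plane. The rows of the matrix must be tested at different places, and only interference between neighbors makes a channel behave consistently at all of them. A schedule may idle a channel along a small separator and use it differently on the two sides. We therefore prove a discrepancy bound in which the solution may change from row to row at a price.

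Several tools are borrowed. We use the pigeonhole argument of Beck [3] and Spencer [14], repeated random signs in the spirit of Kashin [9], and expanders to equalize variables as in [12]. Encoding inequalities by small displacements of disks is familiar from the work of Marx [11]. The algorithm combines bitwise rounding [10] with the Gram–Schmidt walk [2]; see [1] for related rounding. The $O(1/\sqrt\tau)$ loss of independent sampling is standard (e.g., [18]).

Section II collects known facts. Section III proves the discrepancy bound, Section IV turns it into a system of radio constraints, and Section V realizes that system in the plane. Section VI gives the algorithm, Section VII combines the bounds, and Section VIII concludes.

Throughout, $m=|A|$, $[n]=\{1,\dots,n\}$, and $f(B)=\sum_{b\in B}f(b)$. The coordinatewise product of vectors is denoted by $\circ$, and $\log$ is to base 2.

## II. PRELIMINARIES

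*Lemma 2.1 ([13], [7]):* For some constant $\psi\in(0,1)$, it is NP-hard to distinguish 3-colorable 5-regular graphs from 5-regular graphs in which every 3-coloring leaves at least a $\psi$ fraction of the edges monochromatic.

*Lemma 2.2:* For some constant $p$ and every $n$, one can construct in time polynomial in $n$ permutations $\pi_1,\dots,\pi_p$ of $[n]$ such that every real function $f$ on $[n]$ with mean $\bar f$ satisfies
$$\sum_k|f(k)-\bar f|\le\sum_{e=1}^p\sum_k|f(\pi_e(k))-f(k)|.$$

This is a form of edge expansion. Take an explicit constant-degree regular expander on $[n]$ (see [6]), repeat its edges until the degree is even and the expansion is at least 2, and split it into 2-factors. Integration over level sets shows that the right side is at least twice the $\ell_1$ distance from $f$ to its median, which bounds the left side.

*Lemma 2.3 ([2]):* Given vectors $v_i$ of Euclidean norm at most $R$, one can sample signs $\chi_i$ in polynomial time so that $\mathbb E\chi_i=0$ and each coordinate of $\sum_i\chi_iv_i$ has expected absolute value at most $\sqrt{40}R$.

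Indeed, Theorem 1.3 of [2] makes the sum $\sqrt{40}R$-subgaussian, and a global random sign centers the $\chi_i$.

*Lemma 2.4:* For $t>0$, at most $\exp(3\sqrt t\,M)$ vectors in $\mathbb Z^M$ have $\ell_1$ norm at most $tM$.

*Proof:* For any $a>0$, their number is at most $e^{atM}(\sum_{j\in\mathbb Z}e^{-a|j|})^M\le e^{(at+2/a)M}$. Take $a=\sqrt{2/t}$. ■

Our reduction starts from the following problem. Triples are counted with multiplicity throughout.

*Lemma 2.5:* Let $\gamma=\psi/960$ and fix $\tau$. Given a set $X$ of size $3n$ with $\tau\mid n$, and ten partitions $\Pi_1,\dots,\Pi_{10}$ of $X$ into triples, it is NP-hard to distinguish the following cases.

- **Yes:** $X$ splits into three sets, each meeting every triple exactly once.
- **No:** Every $Z\subseteq X$ with $|Z|\le n$ misses at least an $8\gamma$ fraction of the $10n$ triples.

*Proof:* Let $(U,E)$ consist of $\tau$ disjoint copies of a graph from Lemma 2.1. Put $X=(U\cup E)\times\mathbb Z_3$, so that $n\le2|E|$. Let $\Pi_1$ consist of the triples $\{w\}\times\mathbb Z_3$. Split $E$ greedily into nine matchings. Each matching gives a partition with the triples $\{u,v,e\}\times\{j\}$ for its edges $e=uv$ and $j\in\mathbb Z_3$, together with the triples of $\Pi_1$ on the remaining elements.

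A proper coloring $f$ extends to $E$ by giving each edge the color absent from its ends. The three sets $\{(w,f(w)+j):w\in U\cup E\}$ then give the Yes case.

Suppose instead that the graph is of the second kind, and that $Z$ with $|Z|\le n$ misses $N_0$ triples. By counting within each partition, at most $N_0$ triples contain two or more elements of $Z$. Color each vertex $v$ by some $j$ with $(v,j)\in Z$, or arbitrarily if there is none. A monochromatic edge either has an end whose triple in $\Pi_1$ is missed, or gives a triple containing two elements of $Z$. Hence $6N_0\ge\psi|E|$, and $N_0\ge\psi n/12=80\gamma n$. ■

## III. DISCREPANCY ON A TREE

Fix an even integer $r_0$ with $2^{r_0}>48\gamma^{-3/2}$. For even $r\ge0$, put
$$M=2^r,\qquad h=r+r_0,\qquad K=2^h.$$
Consider the binary tree whose vertices are the bit strings of length at most $h$. A vertex $Q$ of length $h-j$ has *height* $j$ and is identified with the set of $2^j$ leaves extending it. Its parent is $Q^+$.

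A *scale sequence* is a sequence $1=\Lambda_0\le\dots\le\Lambda_{h-1}$ with $\sum_j1/\Lambda_j\le7$. It gives each non-root vertex $Q$ of height $j$ the weight $w_Q=\Lambda_j2^{j/2}$. A vector $z\in\mathbb Z^M$ is *admissible* if $\|z\|_1\le M/\gamma$ and at least $\gamma M$ of its entries equal $-1$.

*Theorem 3.1:* For every scale sequence there are vectors $H_s\in\{\pm1\}^M$, one for each leaf $s$, with the following property. If each vertex $Q$ is given a vector $z_Q\in\mathbb R^M$ and the vector at the root is admissible, then
$$\sum_s|\langle H_s,z_s\rangle|+\sum_{Q\ne\mathrm{root}}w_Q\|z_Q-z_{Q^+}\|_1\ge\frac{\gamma^2M^{3/2}}{1344}.\tag{1}$$

We identify $[M]$ with $\{0,1\}^r$ and let $W$ be the orthogonal matrix $W_{s,i}=M^{-1/2}(-1)^{s\cdot i}$. For $0\le j\le r$, define an orthonormal basis $\mathcal U_j$ of $\mathbb R^M$ as follows. Each member is supported on the strings with a given prefix of length $r-j$. There it equals $2^{-j/2}(-1)^{s'\cdot u}$, where $s'$ consists of the last $j$ bits and $u\in\{0,1\}^j$ is fixed.

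Put $a=672/\gamma$. Call $f\in\mathbb R^M$ a *test* if
$$|\langle f,\varphi\rangle|\le a\Lambda_j\quad\text{for all }0\le j\le r\text{ and }\varphi\in\mathcal U_j.$$

*Lemma 3.2:* Let $z$ be admissible and let $\sigma\in\{\pm1\}^M$ be uniformly random. With probability at least $1-e^{-\gamma M/16}$, some test $f$ has $\langle f,W(\sigma\circ z)\rangle\ge\gamma M/2$.

*Proof:* Call $\sigma$ *bad* if there is no such test. Let $J=\{i:z_i=-1\}$, and fix $\sigma$ outside $J$. The vector $x_\sigma=W(\sigma\circ z\circ\mathbf 1_J)$ has squared norm $|J|\le M$.

The *signature* of $\sigma$ lists a nearest integer to $\langle x_\sigma,\varphi\rangle/(a\Lambda_j)$ for every $j\le r$ and $\varphi\in\mathcal U_j$. An integer nearest to a real $t$ has absolute value at most $4t^2$. So the part of the signature belonging to $\mathcal U_j$ has $\ell_1$ norm at most $4M/(a\Lambda_j)^2$. By Lemma 2.4, the number of signatures is at most
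$$\prod_{j\le r}\exp\frac{6M}{a\Lambda_j}\le e^{42M/a}=e^{\gamma M/16}.$$

Suppose that $\sigma$ and $\sigma'$ are bad and have the same signature. Then $f=x_\sigma-x_{\sigma'}$ and $-f$ are tests. Since $f=W(\sigma\circ z)-W(\sigma'\circ z)$,
$$\|f\|_2^2=\langle f,W(\sigma\circ z)\rangle+\langle-f,W(\sigma'\circ z)\rangle<\gamma M\le|J|.$$
The left side is four times the Hamming distance between $\sigma$ and $\sigma'$. Thus the bad vectors with a given signature lie in a Hamming ball of radius $|J|/4$ in $\{\pm1\}^J$. By Hoeffding's inequality, this ball has probability at most $e^{-|J|/8}\le e^{-\gamma M/8}$. Summing over the signatures proves the lemma. ■

*Proof of Theorem 3.1:* Call the $2^{r_0}$ vertices of height $r$ *blocks*, and give each block $B$ an independent random sign vector $\sigma^B$. There are at most $e^{3M/\sqrt\gamma}$ admissible vectors, and
$$\exp\left(3M/\sqrt\gamma-2^{r_0}\gamma M/16\right)<1.$$
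So we can fix the signs so that, for every admissible vector, some block has a test as in Lemma 3.2. Identify each leaf $s$ of a block $B$ with its last $r$ bits, and set $H_{s,i}=\sigma^B_i(-1)^{s\cdot i}$.

Let $z$ be the vector at the root, with its block $B$ and test $f$. Put $F_Q=\sum_{s\in Q\cap B}f_sH_s$. We claim that $\|F_Q\|_\infty\le aw_Q$ for every non-root $Q$.

- If $Q\subseteq B$ has height $j$, the restriction of $s\mapsto H_{s,i}$ to $Q$ is $\pm2^{j/2}$ times a member of $\mathcal U_j$, and the claim follows because $f$ is a test.
- If $Q\supseteq B$, then $F_Q=F_B$ and $w_Q\ge w_B$.
- Otherwise $F_Q=0$.

Also $|f_s|\le a$, since $\Lambda_0=1$. Telescoping along the paths from the root gives
$$\frac{\gamma M^{3/2}}2\le\sum_{s\in B}f_s\langle H_s,z\rangle=\sum_{s\in B}f_s\langle H_s,z_s\rangle-\sum_{Q\ne\mathrm{root}}\langle F_Q,z_Q-z_{Q^+}\rangle.$$
The last expression is at most $a$ times the left side of (1). ■

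## IV. RADIO CONSTRAINTS

Fix $M\le\tau$, a scale sequence, the vectors $H_s$ of Theorem 3.1, and an instance of Lemma 2.5. We construct a set of *labels* with demands, and several partitions of the labels into *groups*. Later each channel will choose a label, and each group will be a node with $\tau$ radios.

A *type* is a pair $\theta=(s,\pm)$, where $s$ is a leaf. Let $J_\theta=\{i:H_{s,i}=\pm1\}$, with the sign taken from $\theta$, and let $m_\theta=|J_\theta|$. There are three kinds of labels.

- For $x\in X$, $i\in[M]$ and $g\in\{0,1\}^h$, there is a *main* label $(x,i,g)$ of demand $1/3$.
- For each type $\theta$ and $k\in[n]$, there is a *ballast* label $b(\theta,k)$ of demand $\tau-m_\theta$. If this demand is zero, the label is omitted and all functions are read as zero on it.
- For each type $\theta$ and $k\in[n]$, there is a set $R(\theta,k)$ of $m_\theta$ *gauge* labels of demand 1.

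The ballast occupies spare radios, and the gauge labels prevent its amount from varying. The total demand is
$$\lambda=nKM+2nK\tau\le3nK\tau.\tag{2}$$

Each leaf $s$ has the following $p+11$ partitions of the labels. Here $\oplus$ is bitwise addition modulo 2 and $\pi_0$ is the identity.

1. For $t\in[10]$, write $\Pi_t=\{T_1,\dots,T_n\}$. For all $k$, $g$ and both types $\theta=(s\oplus g,\pm)$, form the group $(T_k\times J_\theta\times\{g\})\cup\{b(\theta,k)\}$. Split the $nm_\theta$ gauge labels of each type into groups of size $\tau$.
2. For $0\le e\le p$, form the groups $R(\theta,\pi_e(k))\cup\{b(\theta,k)\}$. Split each set $X\times\{i\}\times\{g\}$ into groups, each made of $\tau$ triples of $\Pi_1$.

Every group has total demand $\tau$. A *loading at* $s$ is a nonnegative integer function $Y$ on the labels whose sum over each group of $s$ is at most $\tau$. Its *deficit* is $\operatorname{def}(Y)=\lambda-\sum_\ell Y(\ell)$.

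*Theorem 4.1:* In the Yes case, the demand function is the average of three functions, each a loading of deficit zero at every leaf. In the No case, suppose that each vertex $Q$ is given a loading $Y_Q$ at some leaf of $Q$. Then, for an absolute constant $c_1>0$,
$$\sum_s\operatorname{def}(Y_s)+\sum_{Q\ne\mathrm{root}}w_Q\|Y_Q-Y_{Q^+}\|_1\ge c_1K\lambda\frac{\sqrt M}{\tau}.\tag{3}$$

For a triple $T$ and a string $g$, define $z^Y_{T,g}\in\mathbb Z^M$ by
$$z^Y_{T,g}(i)=Y(T\times\{i\}\times\{g\})-1.$$
We first show that a small deficit forces small discrepancy.

*Lemma 4.2:* Every loading $Y$ at $s$ satisfies
$$\sum_{T,g}|\langle H_{s\oplus g},z^Y_{T,g}\rangle|\le10(2p+3)\operatorname{def}(Y).$$

*Proof:* Let $\phi=\operatorname{def}(Y)$. In each partition, the amounts by which the groups fall short of $\tau$ are nonnegative and sum to $\phi$. Put
$$u_\theta(k)=Y(R(\theta,k))-m_\theta,\qquad\beta_\theta(k)=Y(b(\theta,k))-(\tau-m_\theta).$$
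The partitions of the second kind give
$$\sum_{\theta,k}|u_\theta(\pi_e(k))+\beta_\theta(k)|\le\phi\qquad(0\le e\le p).$$
Comparing each $e\ge1$ with $e=0$ and applying Lemma 2.2, we get $\sum_{\theta,k}|u_\theta(k)-\bar u_\theta|\le2p\phi$. The gauge groups in a partition of the first kind give $\sum_\theta n|\bar u_\theta|\le\phi$. Hence $\sum|u_\theta(k)|\le(2p+1)\phi$, and the case $e=0$ gives $\sum|\beta_\theta(k)|\le(2p+2)\phi$.

The $t$-th partition of the first kind now yields
$$\sum_{k,g}\ \sum_{\theta=(s\oplus g,\pm)}\bigl|Y(T_k\times J_\theta\times\{g\})-m_\theta\bigr|\le(2p+3)\phi.$$
For given $k$ and $g$, the difference of the two expressions inside the absolute value is $\langle H_{s\oplus g},z^Y_{T_k,g}\rangle$. Sum over $t$. ■

*Proof of Theorem 4.1:* In the Yes case, take one of the three sets that split $X$. Let $Y(x,i,g)$ indicate whether $x$ belongs to it, and let $Y$ equal the demand on all other labels. Every group has sum exactly $\tau$, and the three choices average to the demand.

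In the No case, let $Y$ be the loading at the root and fix $g$. A partition of the second kind gives $Y(X\times\{i\}\times\{g\})\le n$ for every $i$. So for each $i$, at least an $8\gamma$ fraction of the triples have $z^Y_{T,g}(i)=-1$. Consequently, for at least a $7\gamma$ fraction of the triples, at least $\gamma M$ entries of $z^Y_{T,g}$ equal $-1$.

The average of $\|z^Y_{T,g}\|_1$ over $T$ is at most $2M$, so this norm exceeds $M/\gamma$ for at most a $2\gamma$ fraction of the triples. Therefore $z^Y_{T,g}$ is admissible for at least $50\gamma nK$ pairs $(T,g)$.

The map $s\mapsto s\oplus g$ is an automorphism of the weighted tree. Hence (1) holds for each such pair, with $H_{s\oplus g}$ in place of $H_s$ and with $z_Q=z^{Y_Q}_{T,g}$. Add these inequalities. By Lemma 4.2, and because each element of $X$ lies in ten triples, the sum of the left sides is at most $10(2p+3)$ times the left side of (3). The sum of the right sides is at least $50\gamma^3nKM^{3/2}/1344$. Now (3) follows from (2) and $M=2^{-r_0}K$. ■

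## V. HARDNESS OF MAXIMUM (CONCURRENT) MULTIFLOW

*Theorem 5.1:* There are absolute constants $c_0>0$ and $\alpha_0$ such that the following holds in either mode, for all fixed rational $c>1$, $\tau\ge1$ and $\alpha_0\le\alpha\le\infty$. In plane networks with exactly $\tau$ radios per node, independence number at most $\alpha$, and $\lambda$ part of the input:

(a) MCMF is NP-hard to approximate within $1+c_0\delta$.

(b) Even with uniform radii, MMF and MCMF are NP-hard to approximate within $1+c_0\delta/\log^2(2\min\{\alpha,\tau\})$.

Both networks are built on a *frame*, which is a finite set of *sites*. A site $u$ has an integer position $P_u$, a positive integer radius $\rho_u$, and a velocity $v_u\in\{-1,0,1\}^2$. Some sites are called *ports*. Any two sites $u,u'$ are at distance at least $\max\{\rho_u,\rho_{u'}\}$, and they *touch* if equality holds. Touching sites must satisfy two conditions.

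- (F1) They lie on an axis-parallel line and have the same velocity component along it.
- (F2) If $u$ is a port, then $u'$ is not a port, is not above $u$, and has $\rho_{u'}\le\rho_u$.

There is an *arc* $u\to u'$ if the sites touch and their common velocity component points from $u$ to $u'$.

Let $L=2(p+11)$. A *cell* consists of the $4L$ integer points on the boundary of $[0,L]^2$, each of radius 1. The point $(x,y)$ has velocity $(\omega(y),-\omega(x))$, where $\omega(0)=1$, $\omega(L)=-1$, and $\omega=0$ elsewhere. The arcs of a cell form a counterclockwise cycle. Its $p+11$ ports are $(1,0),(3,0),\dots,(L-1,0)$. We use two frames.

- **Grid frame:** Place $K$ cells in a square array with period $L+1$. The cell of leaf $s$ has its row number spelled by the bits of $s$ in odd positions, and its column number by the other bits. A vertex of height $j$ is then a rectangle of cells with both sides at least $2^{\lfloor j/2\rfloor}$. Horizontal and vertical neighbors are called *adjacent*.
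- **Tree frame:** Each vertex of height $j$ has a cell, with positions and radii scaled by $L^j$, and this cell is assigned any leaf of the vertex. For $j\ge1$, in the unscaled coordinates of this cell, its children occupy $[0,1]\times[-2,-1]$ and $[L-1,L]\times[-2,-1]$. The vertical velocities of its sites $(1,0)$ and $(L-1,0)$ are changed to $+1$ and $-1$, respectively. A cell and its child are called *adjacent*.

In the grid frame, touching sites are lattice neighbors. In the tree frame, the two subtrees of a cell lie below it in vertical strips $L-2$ of its units apart. The only contacts between different cells therefore join the top corners of a child to the two sites directly above them. Conditions (F1) and (F2) follow in both frames. In both, adjacent cells are joined by arcs in both directions.

We now build the network. It has $\lambda$ channels, with $\lambda$ as in (2). Number the labels $1,\dots,N$, choose a small rational $\zeta>0$, and put $\eta=\zeta^3/N^2$. Nodes are placed at distinct rational points, and "near" means within distance $\eta/10$.

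Match the ports of each cell with the $p+11$ partitions of its leaf. At a port $u$, place one node, called a *hub*, near $P_u+(0,\zeta)$ for each group of its partition. For every site $u$ and label $\ell$, create a *designated link* $(u,\ell)$ as follows.

- Its sender is a new node near $P_u+\eta\ell v_u$.
- If $u$ is a port, its receiver is the hub of the group containing $\ell$. Otherwise its receiver is another new node near $P_u+\eta\ell v_u$.
- There is a request from its sender to its receiver, with the demand of $\ell$.

Every node of site $u$ has $\tau$ radios, interference radius $\rho_u-\eta/2$, and communication radius $(\rho_u-\eta/2)/c$.

*Lemma 5.2:* If $\zeta$ is small enough, depending only on the frame and $c$, then in both modes:

1. The links are exactly the pairs of nodes in a common site, and any two links of one site conflict.
2. Designated links $(u,\ell)$ and $(u',\ell')$ with $u\ne u'$ conflict if and only if either $u\to u'$ and $\ell>\ell'$, or $u'\to u$ and $\ell'>\ell$.

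*Proof:* All nodes of $u$ are within $2\zeta$ of $P_u$. As $c>1$ and the frame is finite, a small $\zeta$ gives the first claim and excludes conflicts between sites that do not touch.

Let $u$ and $u'$ touch at distance $\rho$, and let $\nu\in\{-1,0,1\}$ be their common velocity component in the direction from $u$ to $u'$. Take a non-hub endpoint of each of the two links. Their nominal positions differ by at most $2\eta N$ in the perpendicular direction. So their distance is
$$\rho+\eta\nu(\ell'-\ell)$$
up to an error of at most $\eta/5+4\eta^2N^2<\eta/2$. This distance is below the larger interference radius $\rho-\eta/2$ if $\nu(\ell'-\ell)<0$, and above it otherwise.

By (F2), a hub of either site is at distance at least $\sqrt{\rho^2+\zeta^2}-2\zeta^3>\rho$ from all nodes of the other. Thus the links do not conflict if $\nu(\ell'-\ell)\ge0$.

Finally, by (F2) we can name the sites so that $\rho_u=\rho$ and $u'$ is not a port. If $\nu(\ell'-\ell)<0$, the receiver at $u'$ is within the interference radius of the sender at $u$. This is a conflict in both modes. ■

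In a slot, call a channel *full* at a cell $C$ if it carries a designated link at every site of $C$. Let $\Phi_C$ be the number of channels that are not full at $C$. By Lemma 5.2, the labels on a channel cannot decrease along an arc, so a full channel has one label throughout $C$. Let $Y_C(\ell)$ be the number of full channels with label $\ell$.

*Lemma 5.3:* In every slot, $Y_C$ is a loading at the leaf of $C$ with deficit $\Phi_C$, and adjacent cells satisfy
$$\|Y_C-Y_{C'}\|_1\le\Phi_C+\Phi_{C'}.\tag{4}$$
In a schedule of length one, the requests of $C$ receive total flow at most $4L\lambda-\bar\Phi_C/2$, where the bar denotes the time average.

*Proof:* Each hub has $\tau$ radios, so $Y_C$ is a loading, and its sum is $\lambda-\Phi_C$. A channel that is full at two adjacent cells has the same label at both, because arcs join them in both directions. This gives (4).

Give weight 1 to designated links and weight $1/2$ to all other links. A path of a request stays in one site. It is either the designated link or has at least two links, so its weight is at least 1. A channel carries at most one link per site. Hence it carries weight at most $4L$ in $C$, and at most $4L-1/2$ if it is not full at $C$. ■

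*Proof of Theorem 5.1:* Put $\alpha_0=8L\cdot2^{r_0}$, and let $M$ be the largest power of 4 not exceeding $\min\{\tau,\alpha/\alpha_0\}$. Then $\sqrt M/\tau\ge\delta/(2\sqrt{\alpha_0})$. Either frame has at most $8LK=\alpha_0M\le\alpha$ sites, which bounds the independence number. The frame, $\zeta$ and the vectors $H_s$ do not depend on the instance, so the reduction is deterministic and takes polynomial time.

In the Yes case, each of the three loadings $Y$ of Theorem 4.1 gives a slot of duration $1/3$. Assign label $\ell$ to $Y(\ell)$ channels, and let each channel carry the designated link of its label at every site. There are no conflicts by Lemma 5.2, and no node uses more than $\tau$ radios. All demands are served. Note that the demands in each cell sum to $4L\lambda$.

It remains to bound the optimum in the No case.

(a) Use the tree frame and $\Lambda_j=2^{j/4}$. This is a scale sequence, and
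$$\sum_{Q\ne\mathrm{root}}w_Q\le K\sum_{j\ge0}2^{-j/4}\le7K.$$
If the concurrency is $1-\varepsilon$, Lemma 5.3 gives $\bar\Phi_C\le8L\lambda\varepsilon$ for every cell. Apply (3) and (4) in each slot and average over time:
$$c_1K\lambda\sqrt M/\tau\le(K+2\cdot7K)\cdot8L\lambda\varepsilon.$$
Thus $\varepsilon\ge c_1\sqrt M/(120L\tau)=\Omega(\delta)$.

(b) Use the grid frame, whose radii are uniform, and the scale sequence $\Lambda_0=1$, $\Lambda_j=h$ for $j\ge1$. Fix a slot. Independently for each vertex $Q$, pick a uniformly random cell $C_Q$ in its rectangle, and apply (3) with $Y_Q=Y_{C_Q}$.

For a non-root $Q$ of height $j$, join $C_Q$ to $C_{Q^+}$ by following the row of the first and then the column of the second. This path stays in $Q^+$, and it visits any given cell with probability at most $2\cdot2^{-\lfloor j/2\rfloor}\le3\cdot2^{-j/2}$. Adding (4) along the path gives
$$w_Q\,\mathbb E\|Y_Q-Y_{Q^+}\|_1\le6\Lambda_j\sum_{C\in Q^+}\Phi_C.$$
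Each parent has two children and $\sum_j\Lambda_j\le h^2$. So every slot satisfies
$$(1+12h^2)\sum_C\Phi_C\ge c_1K\lambda\sqrt M/\tau.$$

If the total flow is $(1-\varepsilon)4L\lambda K$, Lemma 5.3 gives $\sum_C\bar\Phi_C\le8L\lambda K\varepsilon$. Hence
$$\varepsilon\ge\frac{c_1\sqrt M}{104Lh^2\tau}.$$
A concurrency of $1-\varepsilon$ gives this same total flow, so the bound also applies to MCMF. Since $h=r_0+\log M=O(\log(2\min\{\alpha,\tau\}))$, the theorem follows. ■

## VI. A MATCHING APPROXIMATION ALGORITHM

In this section the conflict relation is arbitrary. If $\alpha=\infty$, we assume that maximum-weight independent set of links has a PTAS on the networks considered.

A *resource* is either a node $v$, of capacity $\tau(v)$, or the channel pool $*$, of capacity $\tau(*)=\lambda$. An independent set *uses* $*$ and the endpoints of its links. For a vector $y$ indexed by independent sets, let $y(v)$ be the sum of $y_I$ over the sets $I$ that use $v$. The algorithm has three phases.

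- **Flow Phase:** Maximize the flow value or the concurrency over all flows and all $y\ge0$ such that $y(v)\le\tau(v)$ for every resource, and each link $a$ carries flow at most $x(a)=\sum_{I\ni a}y_I$.
- **Rounding Phase:** Repeatedly round $y$ to a nonnegative integer vector $Y$ and convert $Y$ into a slot.
- **Scaling Phase:** Combine the slots, and scale the schedule and the flow.

To convert $Y$ into a slot, take $Y_I$ copies of each $I$. Every resource $v$ with $Y(v)>\tau(v)$ *rejects* $Y(v)-\tau(v)$ of the copies that use it, chosen uniformly at random. The copies not rejected by $*$ receive distinct channels. A link in such a copy is kept unless one of its endpoints rejected that copy.

*Theorem 6.1:* Fix $\tau$ and $\alpha$, with the above assumption if $\alpha=\infty$. In networks with at least $\tau$ radios per node and independence number at most $\alpha$, MMF and MCMF can be approximated within $1+C_0\delta$ in expected time polynomial in the input size and $\lambda$. Here $C_0$ is an absolute constant.

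*Proof:* The linear program of the Flow Phase is a relaxation: given a schedule, let $y_I$ be the average number of channels assigned the set $I$. For finite $\alpha$, it has polynomial size when the flows are written with link variables.

For $\alpha=\infty$, its dual has link prices $\xi(a)$, resource prices $q(v)$, polynomially many flow constraints, and the constraints
$$\sum_{a=(u,v)\in I}\bigl(\xi(a)-q(u)-q(v)\bigr)\le q(*)$$
for all independent $I$. If a $(1+\delta)$-approximation for maximum-weight independent set finds no violated constraint, then multiplying $q(*)$ by $1+\delta$ satisfies them all. The ellipsoid method with approximate separation [8], [15] therefore gives a $(1+\delta)$-approximate primal solution of polynomial support.

If $\lambda\le\tau$, run each $I$ on all channels for time $y_I/\lambda$, which serves $x$ exactly. So assume that all capacities are at least $\tau$. We claim that one can sample a slot in which the expected number of channels carrying each link $a$ is at least
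$$\frac{x(a)}{1+924\delta}-\frac\delta m.\tag{5}$$

*Independent rounding.* Make $\lambda$ independent trials, each selecting $I$ with probability $\beta y_I/\lambda$ and otherwise selecting nothing. The pool rejects no copy. Given the outcome of one trial, the number $B$ of other trials using a node $v$ is binomial with mean at most $\beta\tau(v)$.

For $\beta=1/4$, the node rejects the copy with probability at most $\Pr[B\ge\tau(v)]\le1/4$. Each link is then served at least $x(a)/8$ in expectation, which gives (5) if $\delta>1/132$.

For $\beta=1$, the rejection probability is at most
$$\frac{\mathbb E\max\{0,B+1-\tau(v)\}}{\tau(v)}\le\frac{1+\sqrt{\tau(v)}}{\tau(v)}\le\frac2{\sqrt\tau}.$$
If $\alpha\ge\tau$, each link is thus served at least $(1-4\delta)x(a)$, which gives (5) for $\delta\le1/132$.

*Dependent rounding.* Suppose that $\alpha<\tau$ and $\delta\le1/132$. Round $y$ down to a vector $y'$ of multiples of $2^{-j_0}$, with $j_0$ large enough that each $x(a)$ loses at most $\delta/m$. Start with $Y=y'$. For $j=j_0,\dots,1$, apply Lemma 2.3 to the resource incidence vectors of the sets $I$ for which $2^jY_I$ is odd, and add $2^{-j}\chi_I$ to each such $Y_I$. These vectors have norm at most $\sqrt{2\alpha+1}\le\sqrt{3\alpha}$.

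The final $Y$ is a nonnegative integer vector. Each coordinate is a martingale and at most doubles in one step. Let $\Delta_j(v)$ be the change of $Y(v)$ in step $j$, and let $Y^-$ and $Y^+$ be the vectors just before and after that step. Conditioning first on the end of the step and then on its beginning gives
$$\mathbb E\bigl[Y_I|\Delta_j(v)|\bigr]=\mathbb E\bigl[Y^+_I|\Delta_j(v)|\bigr]\le2\,\mathbb E\bigl[Y^-_I|\Delta_j(v)|\bigr]\le2y'_I\,2^{-j}\sqrt{120\alpha}.$$
Summing over $j$, we obtain $\mathbb E[Y_I|Y(v)-y'(v)|]\le22\sqrt\alpha\,y'_I$. Since $y'(v)\le\tau(v)$, each resource rejects at most $22\delta y'_I$ copies of $I$ in expectation. Only three resources can remove a given link. So $a$ is served at least $(1-66\delta)(x(a)-\delta/m)$, which gives (5).

Finally, sample $O(\lambda^2m^2\delta^{-2}\log(2m))$ independent slots, with equal durations summing to one. By Hoeffding's inequality, with probability at least $1/2$ every link is served at least $x(a)/(1+924\delta)-2\delta/m$. Repeat until this happens. Then run each link alone for time $2\delta/m$, and scale the schedule to length one. The approximation ratio is at most $(1+\delta)(1+2\delta)(1+924\delta)=1+O(\delta)$. ■

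## VII. APPLICATIONS

In plane networks, maximum-weight independent set of links has a PTAS in the bidirectional mode, and in the unidirectional mode for fixed $c>1$ [15]. So Theorem 6.1 applies to them for every $\alpha\le\infty$. In the corollaries below, "best ratio" refers to randomized polynomial-time algorithms, in either mode, with $\lambda$ part of the input and under the assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Both follow from Theorems 5.1 and 6.1.

*Corollary 7.1:* Fix $\tau\ge1$ and $\alpha_0\le\alpha\le\infty$. In plane networks with at least $\tau$ radios per node and independence number at most $\alpha$, the best ratio for MCMF is
$$1+\Theta\left(\frac{\sqrt{\min\{\alpha,\tau\}}}{\tau}\right),$$
with absolute implied constants. With no bound on the independence number, it is $1+\Theta(1/\sqrt\tau)$.

*Corollary 7.2:* In plane networks with uniform radii and at least $\tau$ radios per node, the best ratios for MMF and MCMF lie between $1+\Omega(1/(\sqrt\tau\log^2(2\tau)))$ and $1+O(1/\sqrt\tau)$. If the independence number is bounded by a finite constant $\alpha\ge\alpha_0$, both are $1+\Theta(1/\tau)$, with implied constants depending on $\alpha$.

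In our hard instances, the two endpoints of every link have equal radii. Theorem 5.1(a) therefore applies to the classes in Corollaries 6.1–6.3 of [17], and Theorem 5.1(b) also applies to the class in its Corollary 6.4.

## VIII. CONCLUSION

When the number of channels is part of the input, the constant bounds of [17] for plane networks can be replaced by a bound that tends to one as radios are added. For MCMF we have determined its optimal rate, in terms of both the number of radios and the independence number, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. No fixed number of radios restores a PTAS unless $\mathrm P=\mathrm{NP}$.

The constants have not been optimized, and our algorithm relies on linear programming, so it does not compete with those of [17] in speed. For MMF, and for MCMF with uniform radii, a factor of $\log^2(2\min\{\alpha,\tau\})$ remains between our bounds on the excess of the ratio over one.
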